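\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{False Consensus in Equal-Exit Hidden Markov Social Learning, and the Forgetting Rules That Avoid It}
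\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked agents must forget old evidence to track a changing state. Diffusion $\alpha$-HMM forgets through the prediction step of a Markov chain with equal exit probabilities, and its noise-free reference system favors the true state at every agent. We show that the stochastic algorithm can do the opposite, even with independent observations, correct likelihoods, bounded log-likelihood ratios and global identifiability. Fix $M\ge3$ states, $0<\alpha<1/M$, and a positive lower bound on the self-weights. There is a binary observation model such that, on every strongly connected network obeying this bound, an agent at distance $r$ from the informed agents ranks a wrong state above the constant true state with steady-state probability at least $1-2e^{-c\sqrt r}$. On suitably constructed networks, failure persists when the state follows exactly the assumed chain. Among continuous forgetting maps that uniformly shrink all log-odds, we then characterize those that exclude false consensus with a fixed margin, for some tempering of the likelihood. The equal-exit map qualifies if and only if $M=2$. Finally, we give a rank-based map that qualifies for every $M$. On any fixed doubly stochastic network, and with suitable tuning, it also attains the error of the centralized Bayesian filter to first order as transitions become rare.
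\end{abstract}

\section{Introduction and Related Work}
In social learning, agents identify an unknown state by combining private observations with the beliefs of their neighbors. For a static state, the basic guarantee is that \emph{global identifiability} suffices. If each pair of states can be told apart by somebody, then everybody in a strongly connected network learns the truth \cite{jad,nedic,lalitha}. Recent work quantifies the remaining gap to a centralized decision maker \cite{scala,carp}.

When the state changes, old evidence has to be discarded. Adaptive Social Learning (ASL) discounts log-beliefs linearly \cite{asl}. Under rare transitions its error has the same order \cite{kham} as that of the optimal filter \cite{kz}. Diffusion HMM strategies use the nonlinear prediction step of a hidden Markov model, and they stay within a bounded divergence of the centralized posterior \cite{kay}. Sui, Zheng, Leng and Vlaski \cite{sui} reduced this step to one parameter, obtaining Diffusion $\alpha$-HMM, and observed that its linearization has the form of ASL. This paper asks whether global identifiability still steers the agents toward the truth when forgetting is nonlinear, and for which nonlinearities it does.

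Consider agents $k=1,\ldots,N$ and states $\Theta=\{\theta_0,\ldots,\theta_{M-1}\}$. At time $i\ge1$ the true state is $\bth_i^\star$, and agent $k$ observes $\bxi_{k,i}$ and forms a belief $\bmu_{k,i}$ on $\Theta$. Random quantities are written in bold. Initial beliefs are uniform. Agent $k$ \emph{errs} at time $i$ if $\bmu_{k,i}(\theta)\ge\bmu_{k,i}(\bth_i^\star)$ for some $\theta\ne\bth_i^\star$. We write $p^e_{k,i}$ for the probability of this event, and $p^e_i$ for the probability that at least one agent errs. The following assumptions hold throughout.

\begin{assumption}[Correct and independent models]
Given the state sequence, the observations are independent over agents and time, and $\bxi_{k,i}$ has the law $L_k(\cdot|\bth_i^\star)$ used by agent $k$.
\end{assumption}

\begin{assumption}[Boundedness and global identifiability]
There is $C<\infty$ with $|\log(L_k(\xi|\theta)/L_k(\xi|\theta'))|\le C$ for all $k,\xi,\theta,\theta'$. For $\theta\neq\theta'$, the laws $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta')$ differ for at least one $k$.
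\end{assumption}

\begin{assumption}[Network]
The weights satisfy $a_{\ell k}\ge0$ and $\sum_\ell a_{\ell k}=1$. The matrix $A=[a_{\ell k}]$ is irreducible and has a positive diagonal entry.
\end{assumption}

An agent is \emph{uninformed} if its likelihood does not depend on $\theta$, and \emph{informed} otherwise.

\subsection{Diffusion $\alpha$-HMM and Other Forgetting Rules}
We study strategies of the form
\begin{align}
\bpsi_{k,i}(\theta_m)&\propto\Phi_m(\bmu_{k,i-1})\,L_k(\bxi_{k,i}|\theta_m)^\gamma,\label{adapt}\\
\bmu_{k,i}(\theta_m)&\propto\prod_{\ell}\bpsi_{\ell,i}(\theta_m)^{a_{\ell k}},\label{combine}
\end{align}
where $\Phi$ maps positive beliefs to positive beliefs and $\gamma>0$. Diffusion $\alpha$-HMM \cite{sui} takes $\gamma=1$ and the \emph{equal-exit map}
\begin{equation}\label{ahmm}
\Phi_m(\mu)=\lambda\mu(\theta_m)+\alpha,\qquad\lambda=1-\alpha M.
\end{equation}
This is the prediction step of the chain that jumps to each other state with probability $\alpha$. We always assume $0<\alpha<1/M$, and we allow a general $\gamma$ as in \cite{kay}. ASL takes $\Phi_m(\mu)\propto\mu(\theta_m)^\lambda$ and $\gamma=1-\lambda$. Its decisions are the same for every $\gamma$.

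\subsection{Log-belief Ratios in Steady State}
Unless stated otherwise, the true state is constant and equal to $\theta_0$. Define
\[
\bx_{k,i}(\theta_m)=\log\frac{\bmu_{k,i}(\theta_m)}{\bmu_{k,i}(\theta_0)},\quad
\bz_{k,i}(\theta_m)=\log\frac{L_k(\bxi_{k,i}|\theta_m)}{L_k(\bxi_{k,i}|\theta_0)}.
\]
These vectors lie in $V=\{x\in\mathbb R^M:x_0=0\}$, which we equip with the norm $\|x\|=\max_mx_m-\min_mx_m$. Let $F:V\to V$ represent $\Phi$ in these coordinates, so that $F_m=\log(\Phi_m/\Phi_0)$. Then
\begin{equation}\label{rec}
\bx_{k,i}=\sum_\ell a_{\ell k}\big(F(\bx_{\ell,i-1})+\gamma\bz_{\ell,i}\big),\qquad\bx_{k,0}=0.
\end{equation}

\begin{definition}[Forgetting map]
A continuous $F:V\to V$ is a \emph{forgetting map} if there is $\rho<1$ such that $|F_m(x)-F_n(x)|\le\rho|x_m-x_n|$ for all $x,m,n$.
\end{definition}

ASL has $F(x)=\lambda x$. The equal-exit map is a forgetting map with $\rho=\lambda/(\lambda+\alpha)$, because this number bounds the slope of $u\mapsto\log(\lambda e^u+\alpha)$ on $u\le0$.

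The \emph{reference system} of \cite{sui} replaces $\bz_{\ell,i}(\theta_m)$ in \eqref{rec} by its mean $-d_\ell(\theta_m)$, where $d_\ell(\theta_m)=D_{\rm KL}(L_\ell(\cdot|\theta_0)\|L_\ell(\cdot|\theta_m))$. For the equal-exit map it converges to a fixed point at which every agent strictly prefers $\theta_0$ \cite[Lemma~1, Theorem~1]{sui}. The error bound given there for the stochastic recursion needs much more than global identifiability: the divergence available in every neighborhood must exceed the largest possible noise.

We show that the prediction of the reference system can be wrong for almost all agents when $M\ge3$ (Theorems \ref{t:law} and \ref{t:strong}). We then characterize the forgetting maps that exclude false consensus for some $\gamma$ (Theorem~\ref{t:char}). Finally, we give one such map for every $M$, with an error bound on all networks (Theorem~\ref{t:bound}) and first-order optimal tracking on fixed doubly stochastic networks (Theorem~\ref{t:track}).

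\begin{remark}
Golub and Jackson \cite{gj} showed that linear averaging is accurate in large societies when no single signal keeps a significant influence. Nonlinear aggregation can bias a crowd \cite{ccl}, and so can aggregating Bayesian reports by votes or confidence \cite{psm}. Misspecified agents can also settle on a wrong state \cite{berk,fii}. In our setting the likelihoods are correct and the pooling is log-linear, and the bias comes from the prediction step. Molavi, Tahbaz-Salehi and Jadbabaie \cite{mtj} derive log-linear rules from axioms that include independence of irrelevant alternatives. Theorem~\ref{t:char} obtains a first-order version of that axiom as a consequence of a performance requirement.
\end{remark}

\section{Steady-State and Tracking Analysis}
\subsection{False Consensus}
Under linear forgetting, the observation made $t$ steps ago by agent $\ell$ reaches agent $k$ with weight $\gamma w_t(k,\ell)$, where
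\[
w_t(k,\ell)=\lambda^t[A^{t+1}]_{\ell k}.
\]
For a vector $u$, write $(Gu)_k=\sum_{t\ge0}\sum_\ell w_t(k,\ell)u_\ell$. Let $S\neq\emptyset$ be the set of informed agents, and put
\begin{align*}
h_k&=\sum_{t\ge0}\sum_{\ell\in S}w_t(k,\ell),&
v_k&=\sum_{t\ge0}\sum_{\ell\in S}w_t(k,\ell)^2,\\
n_k&=\frac{h_k}{\max_{t\ge0,\,\ell\in S}w_t(k,\ell)},&
\kappa_k&=\gamma\lambda(1-\lambda)\frac{(Gv)_k}{h_k}.
\end{align*}
The number $n_k$ is an effective sample size. It is large when no single observation has much influence on agent $k$.

Suppose that the informed agents share the model
\begin{equation}\label{weak}
L(\xi|\theta_m)=p(\xi)\big(1+s\,b_m(\xi)\big),
\end{equation}
where $p$ is a probability law, $|b_m|\le1$, and $b_m$ has mean zero under $p$. Let $|\cdot|_p$ be the norm of $L^2(p)$, and let $\bar b=M^{-1}\sum_mb_m$. Define
\begin{equation}\label{Delta}
\Delta_k(\theta_m)=-\frac{|b_m-b_0|_p^2}{2}+\kappa_k\frac{|b_m-\bar b|_p^2-|b_0-\bar b|_p^2}{2}.
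\end{equation}

\begin{theorem}\label{t:law}
Use the equal-exit map. There are $s_0,C_0>0$, depending only on $M,\alpha,\gamma$, with the following property. For every model \eqref{weak} with $0<s\le s_0$, every network, every $S$, and all $k$, $m$ and $u>0$,
\begin{multline}\label{law}
\limsup_{i\to\infty}\Pb\left[\left|\frac{\bx_{k,i}(\theta_m)}{\gamma s^2h_k}-\Delta_k(\theta_m)\right|>C_0s+u\right]\\
\le2\exp(-u^2s^2n_k/64).
\end{multline}
Moreover, $\gamma\lambda(1-\lambda)\min_{\ell\in S}a_{\ell\ell}^2\le\kappa_k<\gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:law}.
\end{proof}

The first term of \eqref{Delta} is the drift seen by the reference system. The second comes from noise passing through the curvature of $F$, and it has the same order. For $\gamma\le1$, completing the square shows that $\Delta_k$ is maximized by the state whose $b_m$ is nearest to
\[
\bar b+\frac{b_0-\bar b}{1-\kappa_k}.
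\]
The network therefore \emph{exaggerates} the departure of the truth from the average hypothesis. The error in \eqref{law} is relative to $h_k$, which is exponentially small far from $S$, so the theorem remains informative at any distance.

\begin{corollary}\label{c:all}
Use the equal-exit map, and fix $M\ge3$, $\alpha$, $\gamma$ and $a\in(0,1)$. There are a binary observation model with $M$ distinct laws and a constant $c>0$ such that the following holds on \emph{every} network with all $a_{\ell\ell}\ge a$ whose informed agents use this model. If the shortest directed path from $S$ to $k$ has length $r$, then
\[
\liminf_{i\to\infty}\Pb\big[\bmu_{k,i}(\theta_1)>\bmu_{k,i}(\theta_0)\big]\ge1-2e^{-c\sqrt r}.
\]
With the same data and the same $\lambda$, ASL satisfies $\limsup_ip^e_{k,i}\le Me^{-c\sqrt r}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{a:cor}.
\end{proof}

Thus, on such networks with bounded degrees and $|S|=o(N)$, all but $o(N)$ agents are wrong with probability tending to one. A long path with one sensor is an example.

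The model in Corollary~\ref{c:all} has weak signals and depends on $\alpha$, and the true state is constant. The next lemma lets us drop each of these features, at the price of choosing the network. Write $F^j$ for the $j$-th iterate of $F$.

\begin{lemma}[Relay networks]\label{l:relay}
Let $F$ be a forgetting map, $\gamma>0$ and $j\ge1$. Let $L$ be a positive likelihood model on a finite alphabet, with $M$ distinct laws and log-likelihood ratio vector $z(\xi)$. Put
\[
\Psi(\theta)=\sum_\xi L(\xi|\theta)\,F^j(\gamma z(\xi)).
\]
For every $\eta>0$ there is a network, whose informed agents use $L$, in which a fraction at least $1-\eta$ of the agents satisfy
\[
\Pb\big[\|\bx_{k,i}-\Psi(\theta^\star_{i-j})\|>\eta\big]\le\eta
\]
for every state sequence and every $i>j$. One network can serve finitely many given pairs $(F,\gamma)$.
\end{lemma}

\begin{theorem}\label{t:strong}
Use Diffusion $\alpha$-HMM with $\gamma=1$ and $M\ge3$. Let each informed agent toss a coin whose probability of heads under $\theta_m$ is $q_m\in(0,1)$. Assume the $q_m$ are distinct, with average $\bar q$.
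\begin{enumerate}
\item[(a)] Suppose $\bar q<q_0<q_1$. For every $\alpha$ there is $c>0$ such that, for every $\eta>0$, some network has a fraction at least $1-\eta$ of agents with $\liminf_i\Pb[\bx_{k,i}(\theta_1)\ge c]\ge1-\eta$. One value of $c$ works for all $\alpha\le1/(2M)$.
\item[(b)] Let $\bth^\star_i$ be the stationary equal-exit chain with the same $\alpha$ as the algorithm. For every $\alpha$ there is a coin such that, for every $\eta>0$, some network has a fraction at least $1-\eta$ of agents with
\[
\liminf_{i\to\infty}p^e_{k,i}\ge1-\frac2M-\eta .
\]
Under ASL, the same agents have $\limsup_ip^e_{k,i}\le(M-1)\alpha+\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both results are proved in Appendix~\ref{a:relay}.
\end{proof}

By (a), no choice of $\alpha$ protects all networks, even for one known observation model. By (b), knowing the transition matrix exactly does not protect them either.

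\subsection{Safe Forgetting Maps}
\begin{definition}[False consensus]\label{d:safe}
The pair $(F,\gamma)$ \emph{admits false consensus} if there are $c>0$ and $m\ne n$ with the following property. For every $\eta>0$, there are a network and likelihoods satisfying Assumptions 1--3 such that, under the constant true state $\theta_n$, a fraction at least $1-\eta$ of the agents have
\[
\liminf_{i\to\infty}\Pb\big[\bmu_{k,i}(\theta_m)\ge e^c\bmu_{k,i}(\theta_n)\big]\ge1-\eta.
\]
Otherwise the pair is \emph{safe}.
\end{definition}

\begin{theorem}\label{t:char}
For a forgetting map $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] $(F,\gamma)$ is safe for some $\gamma>0$.
\item[(ii)] There are $\lambda\in[0,1)$ and $\tau>0$ such that, for all $x,m,n$,
\begin{equation}\label{tie}
F_m(x)-F_n(x)\le\lambda\tau\big(e^{(x_m-x_n)/\tau}-1\big).
\end{equation}
\item[(iii)] There is $\gamma_0>0$ such that, for every $\gamma\le\gamma_0$, all networks and likelihoods, every constant true state $\theta_n$, and all $k,i,m$,
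\begin{equation}\label{moment}
\E\big[\big(\bmu_{k,i}(\theta_m)/\bmu_{k,i}(\theta_n)\big)^{1/\gamma}\big]\le1.
\end{equation}
\end{enumerate}
If $(F,\gamma)$ is safe, then \eqref{tie} holds with $\tau=\gamma$. The equal-exit map is safe for all $\gamma\le1$ when $M=2$, and it admits false consensus for all $\gamma>0$ when $M\ge3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:char}.
\end{proof}

Applying \eqref{tie} to both $(m,n)$ and $(n,m)$ gives
\begin{equation}\label{slope}
F_m(x)-F_n(x)=\lambda(x_m-x_n)+O\big((x_m-x_n)^2\big)
\end{equation}
as $x_m-x_n\to0$, uniformly in the other coordinates. A near tie between two states must thus be forgotten at one fixed rate, whatever the agent thinks of the remaining states. The equal-exit map has slope
\begin{equation}\label{hmmslope}
\lambda\mu(\theta_m)/(\lambda\mu(\theta_m)+\alpha)
\end{equation}
at a tie. It forgets the comparison faster when a third state looks likely.

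\subsection{Ranked Forgetting}
Theorem~\ref{t:char} leaves room for saturation, which is what lets a hidden Markov filter react quickly. Fix $\delta\in(0,1)$, put $\lambda=1-\delta$ and $J=\log(1/\delta)$, and choose $K\ge J$.

\begin{definition}[Ranked map]
Sort the entries of $x$ in decreasing order, and let $g_1,\ldots,g_{M-1}\ge0$ be the consecutive gaps. Then $F(x)$ is the element of $V$ with the same ordering and with gaps
\[
\min\{\lambda g_1,K\},\ \min\{\lambda g_2,J\},\ \ldots,\ \min\{\lambda g_{M-1},J\}.
\]
\end{definition}

Ties remain ties, so $F$ is well defined and continuous. It is a forgetting map with $\rho=\lambda$, and the agents still exchange only their beliefs. Capping a log-likelihood statistic goes back to Page \cite{page} and, in networks, to \cite{braca}. Applying the caps to ranked gaps is what preserves \eqref{tie}.

Safety only excludes the worst behavior, so we also want an error bound. Let $R_\ell(\theta_m)$ be the supremum minus the infimum of the possible values of $\bz_{\ell,i}(\theta_m)$, and put
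\[
\Gamma_k(\theta_m)=\frac{\big(\sum_{t,\ell}w_t(k,\ell)\,d_\ell(\theta_m)\big)^2}{\sum_{t,\ell}w_t(k,\ell)^2R_\ell(\theta_m)^2}.
\]
For ASL, Hoeffding's inequality gives
\begin{equation}\label{aslbound}
\limsup_{i\to\infty}p^e_{k,i}\le\sum_{m\ne0}e^{-2\Gamma_k(\theta_m)}.
\end{equation}

\begin{theorem}\label{t:bound}
Let $\gamma=1$. Use either the ranked map with any $M\ge2$, or the equal-exit map with $M=2$. The strategy is safe. Moreover, there is $c>0$, depending only on $\lambda$ and $C$, such that on every network
\[
\limsup_{i\to\infty}p^e_{k,i}\le\sum_{m\ne0}e^{-c\,\Gamma_k(\theta_m)}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:bound}.
\end{proof}

No neighborhood identifiability is needed. In the setting of Corollary~\ref{c:all}, the error of the ranked map decays exponentially in $\sqrt r$.

It remains to see whether safety costs tracking accuracy. Let $\bth^\star_i$ be a stationary Markov chain with transition matrix $I+\eps Q$, where $Q$ is a fixed irreducible generator with invariant law $\pi$. Put $D_{mn}=\sum_kD_{\rm KL}(L_k(\cdot|\theta_m)\|L_k(\cdot|\theta_n))$ and
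\[
\mathcal C=\sum_n\pi_n\sum_{m\ne n}\frac{Q_{nm}}{D_{mn}}.
\]
Under our assumptions, the optimal filter that knows $\eps Q$ and sees all observations has steady-state error $(1+o(1))\,\mathcal C\,\eps\log(1/\eps)$ as $\eps\to0$. This is the theorem of Khasminskii and Zeitouni \cite{kz}; see also \cite[Eq.~(1.4)]{chig}.

\begin{theorem}\label{t:track}
Fix the likelihoods and a doubly stochastic $A$. Use the ranked map with $\gamma=1$ and
\[
K=\tfrac1N\log(1/\eps)+\sqrt{\log(1/\eps)},\qquad\delta=e^{-\sqrt K}.
\]
Then, as $\eps\to0$,
\[
\limsup_{i\to\infty}p_i^e\le(1+o(1))\,\mathcal C\,\eps\log(1/\eps).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:track}.
\end{proof}

The tuning uses only $N$ and $\eps$. One rule is therefore both safe on all networks and first-order optimal on a given doubly stochastic one.

\begin{remark}
The negative results concern large networks at a fixed $\alpha$. They do not contradict the theorems of \cite{sui}, and they make no claim about a fixed network as $\alpha\to0$. They also concern the ranking of the states. The false margin can be small, and in Corollary~\ref{c:all} it is proportional to $h_k$. The constant $c$ in Theorem~\ref{t:bound} is not claimed to be uniform in $\lambda$.
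\end{remark}

\section{Numerical Example}
Take $M=3$, $\alpha=0.1$, $\gamma=1$, and the coin $(q_0,q_1,q_2)=(0.8,0.9,0.1)$, with true state $\theta_0$. Table~\ref{tab} lists the log-belief ratio $\Psi_1(\theta_0)$ approached by almost all agents in the networks of Lemma~\ref{l:relay}. All rules use $\lambda=0.7$. The entries are evaluations of closed formulas, with $F_1^j(-d)$ used for the reference system; no simulation is involved.

One relay is enough to reverse the decision of Diffusion $\alpha$-HMM. After three relays, the algorithm favors $\theta_1$ about as strongly as its reference system favors $\theta_0$.

\begin{table}[h]
\caption{Limiting value of $\log(\mu(\theta_1)/\mu(\theta_0))$ after $j$ relays. Positive values are errors.}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Strategy & $j=1$ & $j=2$ & $j=3$\\\hline
Diffusion $\alpha$-HMM & $+0.0096$ & $+0.0189$ & $+0.0182$\\\hline
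Its reference system & $-0.0336$ & $-0.0249$ & $-0.0182$\\\hline
Linear or ranked map & $-0.0311$ & $-0.0218$ & $-0.0152$\\\hline
\end{tabular}
\end{table}

\appendices

\section{Proof of Theorem \ref{t:law}}\label{a:law}
Write $P=A^\top$, so that $w_t=\lambda^tP^{t+1}$ and $G=(I-\lambda P)^{-1}P$. Inequalities, products and scalar functions of vectors indexed by agents are taken entrywise. In this appendix, the constants in $O(\cdot)$ depend only on $M,\alpha,\gamma$.

We use McDiarmid's inequality \cite{mcd}. If a function of independent variables changes by at most $c_j$ when its $j$-th argument changes, then it exceeds its mean by $u>0$ or more with probability at most $\exp(-2u^2/\sum_jc_j^2)$.

\emph{Step 1: an estimate that is uniform over networks.}
We have $h=P(\lambda h+\one_S)$, and both $h$ and $\lambda h+\one_S$ take values in $[0,1/(1-\lambda)]$. On this interval, $\varphi(y)=2y-(1-\lambda)y^2/2$ is concave and has slope in $[1,2]$. With $\beta=(1-\lambda)^2/4$, it satisfies $\varphi(\lambda y)=\lambda\varphi(y)+2\lambda\beta y^2$.

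Put $H=\varphi(h)$, so that $h\le H\le2h$. Jensen's inequality gives
\begin{align}
H&\ge P\varphi(\lambda h+\one_S)\ge P(\lambda H+2\lambda\beta h^2+\one_S)\notag\\
&\ge P\big(\lambda(1+\beta h)H+\one_S\big).\label{super}
\end{align}
Let $D=\operatorname{diag}(1+\beta h/3)$. Since $\beta h\le1$, we have $D^2\le\operatorname{diag}(1+\beta h)$. Iterating the last two lower bounds on $H$ in \eqref{super} yields
\begin{equation}\label{green}
G(h^2)\le\frac{h}{\lambda\beta},\qquad\sum_{t\ge0}(\lambda PD^2)^tP\one_S\le2h.
\end{equation}

\emph{Step 2: a pathwise bound.}
For $x\in V$, let $\tilde x_m=x_m-M^{-1}\sum_nx_n$, and let $\mu$ be the belief represented by $x$. For $\|x\|\le1$,
\[
M\mu(\theta_m)=1+\tilde x_m+\frac{\tilde x_m^2}2-\frac1{2M}\sum_n\tilde x_n^2+O(\|x\|^3).
\]
Also $M\Phi_m(\mu)=1+\lambda(M\mu(\theta_m)-1)$. Taking logarithms gives
\begin{equation}\label{taylor}
\begin{aligned}
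F(x)&=\lambda x+B(x)+O(\|x\|^3),\\
B_m(x)&=\tfrac12\lambda(1-\lambda)(\tilde x_m^2-\tilde x_0^2).
\end{aligned}
\end{equation}
The map $F$ is smooth with derivative $\lambda I$ at zero. Hence there is $C_1$ such that $F$ is $\lambda(1+C_1y)$-Lipschitz on the ball $\|x\|\le y$, for each $y\le1$.

For $s\le1/2$, we have $\|\gamma\bz_{\ell,i}\|\le\sigma\one_S(\ell)$ with $\sigma=4\gamma s$. Choose $s_0\le1/2$ so that $2\sigma\le1-\lambda$ and $2C_1\sigma\le\beta/3$ whenever $s\le s_0$. Then $F$ is $\lambda D_{\ell\ell}$-Lipschitz on the ball of radius $2\sigma h_\ell$. Induction using \eqref{rec} and \eqref{super} shows that, for every realization,
\begin{equation}\label{apriori}
\|\bx_{k,i}\|\le\sigma H_k\le2\sigma h_k.
\end{equation}

\emph{Step 3: the mean.}
Let $\by_{k,i}=\gamma\sum_{t<i}\sum_\ell w_t(k,\ell)\bz_{\ell,i-t}$, so that $\|\by_{k,i}\|\le\sigma h_k$. Unrolling \eqref{rec} gives
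\begin{equation}\label{duhamel}
\bx_{k,i}-\by_{k,i}=\sum_{t<i}\sum_\ell w_t(k,\ell)\,(F-\lambda I)(\bx_{\ell,i-t-1}).
\end{equation}
By \eqref{green}--\eqref{apriori}, this is $O(s^2h_k)$. Since $B$ is quadratic and $h$ is bounded, it follows that
\begin{equation}\label{replace}
(F-\lambda I)(\bx_{\ell,j})=B(\by_{\ell,j})+O(s^3h_\ell^2).
\end{equation}
For an informed agent, expanding $\log(1+sb_m)$ under the law $p(1+sb_0)$ gives
\begin{align*}
\E\bz(\theta_m)&=-\tfrac12s^2|b_m-b_0|_p^2+O(s^3),\\
\operatorname{Var}\tilde{\bz}(\theta_m)&=s^2|b_m-\bar b|_p^2+O(s^3).
\end{align*}
In particular $\E\by_{\ell,j}=O(s^2h_\ell)$. Let $v_{\ell,j}$ be the sum defining $v_\ell$, restricted to $t<j$. Then $v_{\ell,j}\uparrow v_\ell\le h_\ell^2$. By independence,
\begin{multline*}
\E B_m(\by_{\ell,j})=\tfrac12\lambda(1-\lambda)\gamma^2s^2v_{\ell,j}\\
\times\big(|b_m-\bar b|_p^2-|b_0-\bar b|_p^2\big)+O(s^3h_\ell^2).
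\end{multline*}
Insert this and \eqref{replace} into \eqref{duhamel}. Use \eqref{green} for the remainders and monotone convergence for the main term. We obtain
\begin{equation}\label{mean}
\limsup_{i\to\infty}\big|\E\bx_{k,i}(\theta_m)-\gamma s^2h_k\Delta_k(\theta_m)\big|=O(s^3h_k).
\end{equation}

\emph{Step 4: fluctuations.}
Change one observation $\bxi_{\ell,i-t}$ with $\ell\in S$. Both trajectories obey \eqref{apriori}, so $\bx_{k,i}$ changes in norm by at most $2\sigma\hat w_t(k,\ell)$, where $\hat w_t=(\lambda PD)^tP$. Write this entry as a sum over walks and apply the Cauchy--Schwarz inequality:
\[
\hat w_t(k,\ell)^2\le w_t(k,\ell)\,\big[(\lambda PD^2)^tP\big]_{k\ell}.
\]
By \eqref{green}, $\sum_t\sum_{\ell\in S}\hat w_t(k,\ell)^2\le2h_k^2/n_k$. Therefore $\bx_{k,i}(\theta_m)$ deviates from its mean by more than $u\gamma s^2h_k$ with probability at most
\[
2\exp\big(-u^2\gamma^2s^4n_k/(4\sigma^2)\big)=2\exp(-u^2s^2n_k/64).
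\]
Together with \eqref{mean}, this proves \eqref{law} for $C_0$ large enough.

\emph{Step 5: bounds on $\kappa_k$.}
For $\ell\in S$ we have $v_\ell\ge a_{\ell\ell}^2$, which gives the lower bound. Next, $w_0=P$ and $w_t=\lambda Pw_{t-1}$, so Jensen's inequality gives $v\le P(\lambda^2v+\one_S)$. Subtract $\lambda Pv$ and apply the nonnegative matrix $(I-\lambda P)^{-1}$ to get
\[
v\le h-\lambda(1-\lambda)Gv.
\]
Irreducibility gives $v_k>0$, so $\kappa_k<\gamma$. \qed

\section{Proof of Corollary \ref{c:all}}\label{a:cor}
The case $r=0$ is trivial, so let $r\ge1$. We use the Kolmogorov--Rogozin inequality \cite{rog}. If independent integer-valued variables have largest atoms $p_j$, then the largest atom of their sum is at most $C_*(\sum_j(1-p_j))^{-1/2}$, where $C_*$ is absolute.

The quantity $\lambda\sum_{\ell\in S}w_t(k,\ell)$ is the total weight of the walks of length $t+1$ from $k$ to $S$, with step weights $\lambda P$. Group all such walks according to the sequence $k_0,\ldots,k_j$ that remains after self-loops are deleted. Necessarily $j\ge r$.

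Normalize the weights within one group. The numbers of self-loops at its $j+1$ positions are then independent geometric variables, with largest atoms $1-\lambda a_{k_uk_u}\le1-\lambda a$. So any one length carries at most a fraction $C_*/\sqrt{\lambda ar}$ of the weight of the group. Summing over groups gives
\begin{equation}\label{neff}
n_k\ge\sqrt{\lambda ar}/C_*.
\end{equation}

Put $\omega=\min\{\gamma\lambda(1-\lambda)a^2/4,\,1/8\}$, so that $\kappa_k\ge4\omega$. In \eqref{weak}, let $p$ be uniform on $\{-1,1\}$ and let $b_m(\xi)=\chi_m\xi$. Take $\chi_0=1-\omega$, $\chi_1=1$, and distinct $\chi_2,\ldots,\chi_{M-1}\in[-1,0]$. Their average $\bar\chi$ satisfies $\chi_0-\bar\chi\ge(1-2\omega)/3\ge1/4$. Hence
\[
\Delta_k(\theta_1)\ge-\omega^2/2+\kappa_k\omega(\chi_0-\bar\chi)\ge\omega^2/2.
\]
Choose $s\le s_0$ with $C_0s\le\omega^2/8$, and take $u=\omega^2/8$. The first claim follows from \eqref{law} and \eqref{neff}.

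Since $v_k\le h_k^2/n_k$, we have $\Gamma_k(\theta_m)\ge n_kd_\ell(\theta_m)^2/R_\ell(\theta_m)^2$ for $\ell\in S$. The claim about ASL follows from \eqref{aslbound} and \eqref{neff}. \qed

\section{Proofs of Lemma \ref{l:relay} and Theorem \ref{t:strong}}\label{a:relay}
\emph{Lemma \ref{l:relay}.}
First build a reducible matrix $A_0$. It has one anchor, $n$ lines, and $n^2$ listeners. Each line consists of a sensor followed by $j$ relays, and only the sensors are informed. The anchor gives weight one to itself, each sensor gives weight one to the anchor, and each relay gives weight one to its predecessor. Each listener gives weight $1/n$ to the last relay of each line.

Since $F(0)=0$, the anchor and the sensors always have $\bx=0$, and sensor $\ell$ transmits $\gamma\bz_{\ell,i}$. For $i>j$, a listener therefore has
\[
\bx_{k,i}=\frac1n\sum_{\ell\in S}F^j(\gamma\bz_{\ell,i-j}).
\]
Take $n$ so large that the listeners form a fraction at least $1-\eta$ of the agents, and that this average is within $\eta/2$ of its mean with probability at least $1-\eta$ under each state.

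Now use $A=(1-\omega)A_0+\omega\one\one^\top/N$ with $0<\omega<1$, which satisfies Assumption 3. By induction, all log-belief ratios, including the intermediate ones, have norm at most $B_0=\gamma\max_\xi\|z(\xi)\|/(1-\rho)$. On such inputs, combination by $A$ and by $A_0$ differ by at most $2\omega B_0$. The anchor's vector thus has norm at most $2\omega B_0/(1-\rho)$ at all times.

The rest of $A_0$ is acyclic with $j+2$ layers, and $F$ is uniformly continuous on the ball of radius $B_0$. Proceeding layer by layer, the trajectories under $A$ converge to those under $A_0$ as $\omega\to0$, uniformly over time and over the observations. Choose $\omega$ so that the distance is at most $\eta/2$. Both $n$ and $\omega$ can be chosen to serve finitely many pairs $(F,\gamma)$. \qed

\emph{Theorem \ref{t:strong}.}
The $j$-th iterate of \eqref{ahmm} is $\mu\mapsto t\mu+(1-t)/M$ with $t=\lambda^j$. Put $q_m^{(t)}=tq_m+(1-t)\bar q$ and $\mathcal L(q,y)=q\log y+(1-q)\log(1-y)$. Then
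\[
\Psi_m(\theta_n)=\mathcal L(q_n,q_m^{(t)})-\mathcal L(q_n,q_0^{(t)}).
\]
The function $\mathcal L(q,\cdot)$ is strictly increasing on $(0,q]$ and strictly decreasing on $[q,1)$.

(a) Let $t_0=(q_0-\bar q)/(q_1-\bar q)\in(0,1)$. For $0<t\le t_0$ we have $q_0^{(t)}<q_1^{(t)}\le q_0$, so $\Psi_1(\theta_0)>0$. Apply Lemma~\ref{l:relay} with the smallest $j$ such that $\lambda^j\le t_0$, and take $c=\Psi_1(\theta_0)/2$. If $\alpha\le1/(2M)$, then $t\in[t_0/2,t_0]$. On this interval $\Psi_1(\theta_0)$ has a positive minimum.

(b) Take $j=1$, $q_1=3/4$ and $q_{M-1}=1/4$. Choose the remaining $q_m$ distinct in $(3/4-\alpha/2,3/4)$. Then $\bar q\le3/4-1/(2M)$, and so
\[
1/4<q_m^{(\lambda)}\le3/4-\alpha/2\quad\text{for all }m.
\]
The unique maximizer of $m\mapsto\Psi_m(\theta_n)$ is therefore $M-1$ if $n=M-1$, and $1$ otherwise. Apply Lemma~\ref{l:relay} with a sufficiently small tolerance. With probability at least $1-\eta$, a listener selects $\theta_1$ or $\theta_{M-1}$. The true state is uniform on $\Theta$, which gives the lower bound.

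For ASL, $\Psi_m(\theta_n)$ is a positive multiple of $\mathcal L(q_n,q_m)-\mathcal L(q_n,q_0)$, whose unique maximizer is $m=n$. On the same network, a listener thus selects $\bth^\star_{i-1}$ with probability at least $1-\eta$. Finally, $\Pb[\bth^\star_i\ne\bth^\star_{i-1}]=(M-1)\alpha$. \qed

\section{Proof of Theorem \ref{t:char}}\label{a:char}
\emph{(i)$\Rightarrow$(ii).}
We use concavification, as in \cite{kg}. Let $(F,\gamma)$ be safe and fix $m\neq n$. For $y\in(0,\infty)^M$, put
\[
g_{mn}(y)=(F_m-F_n)\big(\gamma\log(y/y_0)\big).
\]
A positive likelihood model on a finite alphabet is a finite family of vectors $y^\xi\in(0,\infty)^M$ with $\sum_\xi y^\xi=\one$. Every such family satisfies
\begin{equation}\label{nobias}
\sum_\xi y_n^\xi\,g_{mn}(y^\xi)\le0.
\end{equation}
Indeed, if the $M$ laws are distinct, a violation would give false consensus by Lemma~\ref{l:relay} with $j=1$. For other models with at least two letters, \eqref{nobias} follows by continuity. For one letter it follows from $g_{mn}(\one)=0$.

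Let $U(y)$ be the supremum of the left side of \eqref{nobias} over finite positive families with sum $y$. Then $U$ is superadditive and positively homogeneous, $U(y)\ge y_ng_{mn}(y)$, and $U(\one)=0$. For small $t>0$ we have $U(ty)+U(\one-ty)\le0$, so $U$ is finite. Hence $U$ is concave and has a supergradient $\nu$ at $\one$. Homogeneity gives $\nu^\top\one=0$, and therefore
\[
y_ng_{mn}(y)\le U(y)\le\nu^\top y.
\]

A forgetting map preserves ties. So $\nu^\top y\ge0$ for all positive $y$ in the hyperplane $y_m=y_n$, with equality at $\one$. This forces $\nu$ to vanish on that hyperplane, that is, $\nu^\top y=\gamma\lambda_{mn}(y_m-y_n)$ for some real $\lambda_{mn}$. Using also $g_{mn}=-g_{nm}$, and writing $u=x_m-x_n$, we obtain
\[
\gamma\lambda_{nm}(1-e^{-u/\gamma})\le F_m(x)-F_n(x)\le\gamma\lambda_{mn}(e^{u/\gamma}-1).
\]
Letting $u\to0$ from both sides gives $\lambda_{mn}=\lambda_{nm}\le\rho$. Comparing the two bounds at any $u\ne0$ gives $\lambda_{mn}\ge0$.

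For distinct $m,n,o$, take $x_n=x_o$. Then $F_n(x)=F_o(x)$, and letting $u\to0$ gives $\lambda_{mn}=\lambda_{mo}$. By symmetry, all the $\lambda_{mn}$ coincide. This is \eqref{tie} with $\tau=\gamma$.

\emph{(ii)$\Rightarrow$(iii).}
We claim that, for all small $\gamma$ and all $x,m,n$,
\begin{equation}\label{tangent}
e^{(F_m(x)-F_n(x))/\gamma}\le1-\lambda+\lambda e^{(x_m-x_n)/\gamma}.
\end{equation}
This is immediate if $\lambda=0$, so let $\lambda>0$. Put $u=(x_m-x_n)/\gamma$, $\omega=\gamma/\tau$, and $\Lambda(u)=\log(1-\lambda+\lambda e^u)$. It suffices to prove
\[
\min\big\{\rho|u|,\ \lambda(e^{\omega u}-1)/\omega\big\}\le\Lambda(u).
\]
Let $u_0=\log(1/\lambda)/(1-\rho)$. There are three cases.
\begin{itemize}
\item Let $u\le0$ and $\omega\le1-\lambda$. The arithmetic--geometric mean inequality gives $\Lambda'(u)\le\lambda e^{(1-\lambda)u}\le\lambda e^{\omega u}$. Integrating over $[u,0]$ gives $\Lambda(u)\ge\lambda(e^{\omega u}-1)/\omega$.
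\item Let $u\ge u_0$. Then $\Lambda(u)\ge u+\log\lambda\ge\rho u$.
\item Let $0\le u\le u_0$. Then $\Lambda(u)\ge\lambda u+c'u^2$, where $c'=\frac12\min_{[0,u_0]}\Lambda''>0$. If $\omega\le\min\{c',1/u_0\}$, then $\lambda(e^{\omega u}-1)/\omega\le\lambda u+\omega u^2\le\Lambda(u)$.
\end{itemize}
This proves \eqref{tangent}.

Let $r_{k,i}$ denote the expectation in \eqref{moment}. Under $\theta_n$, the ratio $L_\ell(\bxi_{\ell,i}|\theta_m)/L_\ell(\bxi_{\ell,i}|\theta_n)$ has mean one and is independent of the past. By \eqref{rec}, convexity of the exponential, and \eqref{tangent},
\[
r_{k,i}\le\sum_\ell a_{\ell k}(1-\lambda+\lambda r_{\ell,i-1}).
\]
Since $r_{k,0}=1$, we get \eqref{moment}.

\emph{(iii)$\Rightarrow$(i).}
By \eqref{moment} and Markov's inequality, the probability in Definition~\ref{d:safe} is at most $e^{-c/\gamma}<1$ on every network. In particular, $(F,\gamma)$ is safe whenever \eqref{tangent} holds.

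\emph{The equal-exit map.}
For $M\ge3$, the common belief in two tied states can take any value in $(0,1/2)$. The slope \eqref{hmmslope} is then not constant, so \eqref{slope}, and with it (ii), fails for every choice of constants.

For $M=2$, we have $F_m-F_n=f(x_m-x_n)$ with
\begin{equation}\label{binary}
f(u)=\log\frac{(1-\alpha)e^u+\alpha}{\alpha e^u+1-\alpha}=2\operatorname{artanh}\Big(\lambda\tanh\frac u2\Big).
\end{equation}
A direct computation gives
\begin{equation}\label{gap}
1-\lambda+\lambda e^u-e^{f(u)}=\frac{\lambda\alpha(e^u-1)^2}{1+\alpha(e^u-1)}\ge0.
\end{equation}
This is \eqref{tangent} for $\gamma=1$. Raising it to the power $1/\gamma$ and using Jensen's inequality gives \eqref{tangent} for $\gamma<1$. \qed

\section{Proof of Theorem \ref{t:bound}}\label{a:bound}
For the ranked map, summing the gaps between two entries gives
\begin{equation}\label{envelope}
F_m(x)-F_n(x)\le f(x_m-x_n)
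\end{equation}
with $f(u)=\max\{\lambda u,-J\}$. For the binary equal-exit map, \eqref{envelope} holds with $f$ from \eqref{binary}. In both cases $f$ is nondecreasing and $\lambda$-Lipschitz, and $f(0)=0$.

The function $g(u)=1-\lambda+\lambda e^u-e^{f(u)}$ is positive for $u\ne0$. In the binary case this is \eqref{gap}. In the ranked case it follows from $e^{-J}=1-\lambda$ and the strict arithmetic--geometric mean inequality. So \eqref{tangent} holds with $\gamma=1$, and both strategies are safe.

Near zero, $f(u)-\lambda u$ vanishes in the ranked case. In the binary case it is $O(|u|^3)$, while $g(u)\sim\lambda\alpha u^2$. By compactness there is $c_1=c_1(\lambda,C)>0$ such that $c_1(f(u)-\lambda u)\le g(u)$ for $|u|\le C/(1-\lambda)$. On this range, the convex function $\phi(u)=e^u-1+c_1u$ therefore satisfies
\begin{equation}\label{lyap}
\phi(f(u))\le\lambda\phi(u).
\end{equation}

Fix $m\ne0$ and define the scalar recursion
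\[
\by_{k,i}=\sum_\ell a_{\ell k}\big(f(\by_{\ell,i-1})+\bz_{\ell,i}(\theta_m)\big),\qquad\by_{k,0}=0.
\]
By induction, $\bx_{k,i}(\theta_m)\le\by_{k,i}$ and $|\by_{k,i}|\le C/(1-\lambda)$. For fixed $u$, we have $\E\phi(u+\bz_{\ell,i}(\theta_m))=\phi(u)-c_1d_\ell(\theta_m)$. Convexity and \eqref{lyap} now give
\[
\E\phi(\by_{k,i})\le\sum_\ell a_{\ell k}\big(\lambda\E\phi(\by_{\ell,i-1})-c_1d_\ell(\theta_m)\big).
\]
Iterate this and use $\phi(u)\ge(1+c_1)u$ to get
\[
\E\by_{k,i}\le-\frac{c_1}{1+c_1}\sum_{t<i}\sum_\ell w_t(k,\ell)d_\ell(\theta_m).
\]
Changing $\bxi_{\ell,i-t}$ changes $\by_{k,i}$ by at most $w_t(k,\ell)R_\ell(\theta_m)$. McDiarmid's inequality and a union bound over $m$ prove the theorem with $c=2c_1^2/(1+c_1)^2$. \qed

\section{Proof of Theorem \ref{t:track}}\label{a:track}
Here constants may depend on $A$, $Q$ and the likelihoods, and $\eps$ is small. We have $J=\sqrt K$, $NK\sim\log(1/\eps)$, and $K^je^{-NK}=o(\eps)$ for every fixed $j$. At all times,
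\[
\|\bx_{k,t}\|\le\bar K:=K+MJ+C.
\]
Let $E_t$ be the event that some agent errs at time $t$, and let $\mathcal F_t$ be generated by the observations up to time $t$. Put $W=\lceil K^3\rceil$ and $T=2W\lceil K\rceil$. In Steps 1--3 we condition on the state sequence. The rule treats all labels alike, so we call the current true state $\theta_0$.

\emph{Step 1: removing the network.}
Let $\bze_t(m)=\sum_\ell\bz_{\ell,t}(\theta_m)$ and
\[
\be_{k,t}(m)=\sum_{u=1}^t\sum_\ell\Big([A^{t-u+1}]_{\ell k}-\frac1N\Big)\bz_{\ell,u}(\theta_m).
\]
Since $A$ is primitive and doubly stochastic, $|\be_{k,t}(m)|\le C_2$ for a constant $C_2$. Also
\[
\sum_\ell a_{\ell k}\big(\be_{\ell,t-1}(m)+\bz_{\ell,t}(\theta_m)\big)=\be_{k,t}(m)+\frac{\bze_t(m)}N.
\]
Put $\bY_t(m)=\max_k\{\bx_{k,t}(\theta_m)-\be_{k,t}(m)\}$. Then
\begin{equation}\label{Yrec}
\bY_t(m)\le\max_\ell\big\{F_m(\bx_{\ell,t-1})-\be_{\ell,t-1}(m)\big\}+\frac{\bze_t(m)}N.
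\end{equation}
On $E_t$, we have $\bY_t(m)\ge-C_2$ for some $m\ne0$.

For $\|x\|\le\bar K$ and $m\ne0$, consider the inequality
\begin{equation}\label{caps}
F_m(x)\le\max\Big\{x_m,\ \max_{n\ne0}x_n-J,\ -R\Big\}+\delta\bar K.
\end{equation}
By \eqref{envelope}, it always holds with $R=J$. If $\theta_0$ is ranked strictly first, it holds with $R=K$. To see this, let $n$ be the runner-up. Then $F_n(x)=\max\{\lambda x_n,-K\}$ and $F_m(x)-F_n(x)\le\max\{\lambda(x_m-x_n),-J\}\le0$. Hence $F_m(x)\le\max\{\lambda x_m,\lambda x_n-J,-K\}$.

\emph{Step 2: a drift inequality.}
Let $\vartheta=1-1/K$ and $\bZ_t=\sum_{m\ne0}e^{\vartheta N\bY_t(m)}$. For $m\ne0$, we have $\E e^{\bze_t(m)}=1$, and identifiability gives $\E e^{\bze_t(m)/2}<1$. By convexity, $\E e^{\vartheta\bze_t(m)}\le1-2c_2/K$ for a constant $c_2>0$.

By \eqref{Yrec} and \eqref{caps}, $\bY_t(m)-\bze_t(m)/N-\delta\bar K$ is at most
\[
\max\Big\{\bY_{t-1}(m),\ \max_{n\ne0}\bY_{t-1}(n)+2C_2-J,\ C_2-R\Big\}.
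\]
Exponentiate, and bound the maximum by a sum. Both $\delta\bar K$ and $e^{-\vartheta NJ}$ are $o(1/K)$, and $e^{-\vartheta NR}\le e^Ne^{-NR}$. Thus
\[
\E[\bZ_t|\mathcal F_{t-1}]\le(1-c_2/K)\bZ_{t-1}+O(e^{-NR}),
\]
with $R=J$ always, and with $R=K$ on $E_{t-1}^c$ if the state has not changed.

Iterate this $W$ times. Since $\bZ_t\le e^{O(K)}$ always, the initial term contributes $e^{O(K)-c_2K^2}=o(e^{-NK})$. Markov's inequality gives
\begin{equation}\label{fa1}
\Pb[E_t|\mathcal F_{t-W}]=O(Ke^{-NJ})
\end{equation}
if the state is constant on $(t-W,t]$. Carrying the indicators of $E^c_{t-W},\ldots,E^c_{t-1}$ through the same iteration gives
\begin{equation}\label{fa2}
\Pb[E_t\cap E_{t-1}^c\cap\cdots\cap E_{t-W}^c]=O(Ke^{-NK})
\end{equation}
if the state is constant on $[t-W,t]$.

\emph{Step 3: errors long after a transition.}
Suppose that the state is constant on $(i-2\nu W,i]$ for an integer $1\le\nu\le\lceil K\rceil$. Cut this interval into $2\nu$ blocks of length $W$. If $E_i$ occurs, then either every block contains an error, or some error in the interval directly follows $W$ error-free steps within the interval.

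For the first alternative, apply \eqref{fa1} successively to every second block. For the second, apply \eqref{fa2} and a union bound. This yields
\begin{equation}\label{old}
\Pb[E_i]\le\big(O(K^4e^{-N\sqrt K})\big)^\nu+O(K^5e^{-NK}).
\end{equation}
For $\nu=\lceil K\rceil$ this is $o(\eps)$. For $\nu=1$ it is $o(1/T)$.

\emph{Step 4: averaging over the chain.}
The \emph{age} at time $i$ is the number of consecutive times, ending at $i$, spent in the current state. For $i\ge T$, it is less than $T$ with probability $O(\eps T)$. By \eqref{old}, ages of at least $2W$ contribute $o(\eps)$ to $p_i^e$. In particular $p^e_i=O(\eps T)$ for all $i\ge T$.

Now let $i\ge2T$, $1\le t<2W$ and $j=i-t$. Condition on the event that the state is $\theta_n$ at time $j$ and $\theta_m\neq\theta_n$ throughout $(j,i]$. This event has probability at most $\eps\pi_nQ_{nm}$. Given $\bth_j^\star$, the event $E_j$ is independent of later states, so its conditional probability is at most $p_j^e/\pi_n=O(\eps T)$.

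Relabel so that $m=0$. On $E_j^c$, every agent ranks $\theta_n$ first at time $j$. Hence $F_o(\bx_{\ell,j})\le K_o$ for all $\ell$ and all $o\ne0$, where $K_n=\bar K$ and $K_o=MJ$ for $o\ne n$. At later times, use $F_o(x)\le\max\{x_o,-J\}+\delta\bar K$. Unroll \eqref{Yrec} and note that $2W\delta\bar K\le1$. On $E_j^c\cap E_i$, there is then some $o\ne0$ for which one of the following holds:
\begin{align}
\sum_{j<u\le i}\bze_u(o)&\ge-N(K_o+2C_2+1),\label{slow}\\
\max_{j<j'<i}\ \sum_{j'<u\le i}\bze_u(o)&\ge N(J-2C_2-1).\label{burst}
\end{align}
Since $\E e^{\bze_u(o)}=1$, the event \eqref{burst} has probability $O(We^{-NJ})$.

Fix $\eta>0$ and suppose $t\ge(1+\eta)NK/D_{0n}$. The sum in \eqref{slow} has mean $-tD_{0o}$. Since $K_n\sim K$, and $K_o=o(K)$ for the other indices, \eqref{slow} requires a deviation of at least a positive constant times $t$. By Hoeffding's inequality, its probability is at most $e^{-c_\eta K}$ for some $c_\eta>0$.

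Each of these three probabilities is $o(1/W)$. Summed over $t<2W$, the conditional error probabilities are therefore at most $(1+\eta)NK/D_{0n}+o(1)$. Restoring the labels and summing over transitions gives
\[
\sup_{i\ge2T}p_i^e\le(1+\eta)\,\eps NK\sum_n\pi_n\sum_{m\ne n}\frac{Q_{nm}}{D_{mn}}+o(\eps).
\]
Since $NK\sim\log(1/\eps)$ and $\eta>0$ is arbitrary, the theorem follows. \qed

\end{document}
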